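# SEQUENTIAL DESIGN OF FINITE-DIMENSIONAL QUANTUM EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A physicist wants to know which of several hypotheses describes a device, and each use of the device costs $c$. She may feed it any quantum state, entangle its inputs, store its outputs unmeasured, and process the stored outputs into new inputs. She may stop whenever she likes. We ask how many uses she needs when $c$ is small, and which of these freedoms matter.

For classical experiments the answer is due to Chernoff [6], with extensions by Kiefer and Sacks [11]. When the state of nature is $\theta$, about $\log(1/c)/I(\theta)$ observations are needed. Here $I(\theta)$ is the value of a game in which the experimenter chooses an experiment, nature chooses an alternative, and the payoff is a Kullback–Leibler number.

The quantum problem has been treated for two simple hypotheses, both for states [13], [14] and for channels [12]. In that case the chain rule of Fang, Fawzi, Renner and Sutter [9], together with [19], shows that feeding outputs back into the device does not improve the rate. A state has also been tested sequentially against a set of states by measuring one copy at a time [18].

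Composite hypotheses, which are the point of Chernoff's theory, raise a new difficulty. The best rates against separate alternatives need not be attainable together, even for two alternative states [4], [15]. An argument which treats one alternative at a time therefore cannot give the answer. For composite hypotheses about channels, Bergh, Datta and Salzmann [3] expressed the exponent of strategies without feedback as a limit over tensor powers. For strategies with feedback they obtained an upper bound.

We solve the first-order problem for a memoryless device with finite-dimensional input and output, when the hypotheses are finitely many disjoint compact sets of channels. There are three conclusions.

(i) The optimal risk is $[1/I(\theta)+o(1)]\,c\log(1/c)$, in Chernoff's sense of asymptotic optimality, for the number $I(\theta)\in(0,\infty]$ defined below. The lower bound allows arbitrary quantum memory and feedback.

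(ii) This risk is attained, for all $\theta$ at once, by a procedure which uses the device in entangled blocks and passes only classical information between blocks. No output is ever fed back as an input.

(iii) The number $I(\theta)$ has a formula with no tensor powers. If the Choi matrices of the alternatives are uniformly positive definite, it is an infimum over analytic functions on the unit disc whose values are matrices of one fixed size. In general it is a limit of such infima. These analytic functions take the place of nature's mixed strategies.

The main step concerns tests of fixed length. For one channel against an arbitrary set of channels, we show that the best error exponent at vanishing error of the first kind is the same with and without feedback. Under the positivity condition in (iii), we also prove an exponential strong converse, valid even for tests with no definite causal order. For states, a strong converse with composite hypotheses appears in [8]. We claim no priority for the strong converse when there is only one alternative.

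The proof starts from the fact that acceptance amplitudes are polynomials in the device, which is the idea of the polynomial method [1]. Our upper bounds on exponents are related to those from complex interpolation [2] and matrix geometric means [10], [15]. To show that they are attained we use Poletsky's theorem on polynomial hulls [16], followed by a construction which turns a polynomial into a test without feedback.

**2. Preliminaries involving one channel and a set of alternatives.** Let $A$ and $B$ be the input and output spaces, of dimensions $d_A$ and $d_B$. A state of nature $\theta$ is a channel (a completely positive trace-preserving map) from $A$ to $B$. Let $A'$ be a copy of $A$ and put $\chi=\sum_i e_i\otimes e_i\in A\otimes A'$. The Choi matrix of $\theta$ is $J_\theta=(\theta\otimes\mathrm{id})(\chi\chi^*)$. A finite list of available experiments is described by one channel, which reads the name of the experiment from part of its input.

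A *sequential procedure* holds a quantum memory containing all earlier outputs. Before each use it applies a quantum instrument to the memory. The classical outcome tells it either to stop with a given decision or to send part of the memory into the device. The number of uses is $N$, and $\mathcal E_\theta$ denotes expectation.

An *adaptive test* of length $n$ is a procedure which makes at most $n$ uses and then accepts or rejects. A *parallel test* prepares one state of $A^{\otimes n}$ and a reference system, applies the device to each factor $A$, and measures once. The acceptance probability of an adaptive test has the form
$$p_T(\theta)=\operatorname{tr}\big(TJ_\theta^{\otimes n}\big),\qquad T\geq0. \tag{2.1}$$
This is standard [7]. It holds because $\theta(\rho)$ is a fixed completely positive function of $J_\theta\otimes\rho$. By a *test* we mean any $T\ge0$ such that $p_T\le1$ on all channels. This wider class includes strategies with no definite causal order. For a nonempty set $\mathcal A$ of alternative channels, the *error of $T$ on $\mathcal A$* is $\sup_{\varphi\in\mathcal A}p_T(\varphi)$.

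Let $E$ have dimension $d_Ad_B$ and put $H=B\otimes E$. For a linear map $Z:A\to H$, write $z=(Z\otimes1)\chi\in H\otimes A'$. Let $\hat Z$ be the square matrix of the coordinates of $z$, with rows indexed by $B\otimes A'$ and columns by $E$. The map $\rho\mapsto\operatorname{tr}_E Z\rho Z^*$ has Choi matrix $\hat Z\hat Z^*$. It is a channel exactly when $Z$ is an isometry. If the operator norm satisfies $\|Z\|\le1$, adding a completely positive map makes it a channel. Throughout, $V$ is the isometry with $\hat V=J_\theta^{1/2}$.

Call $\mathcal A$ *nonsingular* if there is a $\kappa>0$ with $J_\varphi\geq\kappa 1$ for all $\varphi\in\mathcal A$. For such a set define
$$\|Z\|_\varphi=\|J_\varphi^{-1/2}\hat Z\|,\qquad h(Z)=\inf_{\varphi\in\mathcal A}\|Z\|_\varphi. \tag{2.2}$$
Thus $\|Z\|_\varphi$ is the least $t$ for which $\hat Z\hat Z^*\le t^2J_\varphi$. With $\Lambda=(d_A/\kappa)^{1/2}$ we have
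$$\|Z\|\le h(Z)\le\Lambda\|Z\|,\qquad |h(Z)-h(Z')|\le\Lambda\|Z-Z'\|. \tag{2.3}$$
The first inequality follows by taking the partial trace over $B$. The others hold because each $\|\cdot\|_\varphi$ is a norm bounded by $\Lambda\|\cdot\|$.

A *disc* is a bounded analytic function $\zeta\mapsto Z(\zeta)$ on $|\zeta|<1$ with $Z(0)=V$. It has radial boundary values almost everywhere. Integrals over the unit circle use arc length normalized to total mass one. For a measurable subset $\Gamma$ of the circle with measure $|\Gamma|>0$, put
$$C(Z,\Gamma)=\frac{2}{|\Gamma|}\left[\int_\Gamma\log h(Z(\zeta))+\int_{\Gamma^c}\log\|Z(\zeta)\|\right]. \tag{2.4}$$
For nonsingular $\mathcal A$ our information number is
$$I(\theta,\mathcal A)=\inf_{Z,\Gamma}C(Z,\Gamma). \tag{2.5}$$
Subharmonicity gives $\int\log\|Z\|\ge\log\|V\|=0$. Hence the integrals in (2.4) are finite and $I\geq 0$. The constant disc gives $I\le2\log\Lambda$. The reason for the definition is the following inequality.

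LEMMA 1: *Let $\mathcal A$ be nonsingular. If a test of length $n$ has error at most $\beta>0$ on $\mathcal A$, then for every disc $Z$ and every $\Gamma$,*
$$p_T(\theta)\le\big[\beta e^{nC(Z,\Gamma)}\big]^{|\Gamma|}. \tag{2.6}$$

PROOF: Put $p(Z)=\operatorname{tr}T(\hat Z\hat Z^*)^{\otimes n}$. Tensor powers preserve the order of positive matrices. By homogeneity, therefore,
$$p(Z)\le\|Z\|^{2n},\qquad p(Z)\le\beta h(Z)^{2n}.$$
Since $p(Z)$ is the squared Hilbert–Schmidt norm of $T^{1/2}\hat Z^{\otimes n}$, the function $\log p(Z(\zeta))$ is subharmonic and bounded above. The submean inequality and Fatou's lemma give $\log p(V)\le\int\log p(Z(\zeta))$. Use the second bound on $\Gamma$ and the first on $\Gamma^c$. ∎

In particular, if tests of length $n$ have error at most $e^{-nr}$ and accept $\theta$ with probability tending to one, then $r\le I(\theta,\mathcal A)$.

Now let $\mathcal A$ be arbitrary. Let $\Delta$ be the channel with constant output $1/d_B$, and put $\mathcal A_\eta=\{(1-\eta)\varphi+\eta\Delta:\varphi\in\mathcal A\}$. This set is nonsingular for $0<\eta<1$. We define
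$$I(\theta,\mathcal A)=\lim_{\eta\downarrow0}I(\theta,\mathcal A_\eta)\in[0,\infty]. \tag{2.7}$$
The limit exists. Indeed $I(\theta,\mathcal A_\eta)+\log(1-\eta)$ is (2.5) computed from the matrices $J_\varphi+\eta(1-\eta)^{-1}J_\Delta$, so it increases as $\eta$ decreases. If $\mathcal A$ is nonsingular, these matrices lie between $J_\varphi$ and $[1+O(\eta)]J_\varphi$, and (2.7) agrees with (2.5).

If $\theta$ is outside the closure of $\mathcal A$, then $I(\theta,\mathcal A)>0$. To see this, repeatedly prepare the normalized Choi state, make an informationally complete measurement, and accept when the frequencies are close to those predicted by $\theta$. Hoeffding's inequality gives one positive error exponent on $\mathcal A_\eta$ for all small $\eta$, and Lemma 1 applies.

**3. Two special problems.** The first problem shows that (2.5) contains Chernoff's game. Suppose there are finitely many experiments $e$, outcomes $x$ and alternatives $\varphi$, with positive probabilities $f_\theta(x|e)$ and $f_\varphi(x|e)$. The Choi matrices are diagonal with these entries. If $\hat Z$ is diagonal with entries $z_{xe}$, then
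$$\|Z\|^2=\max_e\sum_x|z_{xe}|^2,\qquad \|Z\|_\varphi^2=\max_{x,e}\frac{|z_{xe}|^2}{f_\varphi(x|e)}.$$

Let $(w_\varphi)$ be a mixed strategy for nature and put $\bar f=\prod_\varphi f_\varphi^{w_\varphi}$. For $0<t<1$, choose disjoint arcs $\Gamma_\varphi$ of measures $tw_\varphi$, with union $\Gamma$. Let $z_{xe}$ be the outer function, positive at the origin, whose squared boundary modulus is $f_\varphi(x|e)$ on $\Gamma_\varphi$ and $f_\theta(f_\theta/\bar f)^{t/(1-t)}$ off $\Gamma$. Then $z_{xe}(0)^2=f_\theta(x|e)$, so we have a disc. Also $h(Z)\le1$ on $\Gamma$. Therefore
$$I(\theta,\mathcal A)\le\frac{1-t}{t}\log\max_e\sum_x f_\theta\,(f_\theta/\bar f)^{t/(1-t)}.$$
Letting $t\to0$ and minimizing over $w$, we find that $I(\theta,\mathcal A)$ is at most
$$\min_w\max_e\sum_\varphi w_\varphi\sum_x f_\theta(x|e)\log\frac{f_\theta(x|e)}{f_\varphi(x|e)}. \tag{3.1}$$
This is the value of Chernoff's game. For the reverse inequality, take $r$ below that value, draw experiments from the maximin mixture, and accept if every log likelihood ratio exceeds $nr$. Lemma 1 gives $r\le I(\theta,\mathcal A)$.

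The second problem shows why one cannot simply put quantum relative entropies into (3.1). The phenomenon is known [4], [15], but a disc displays it very simply. Let the device have no input and emit a qubit. Under $\theta$ it emits the pure state $(1,0)^{\mathsf T}$. For a fixed $0<s<1$, the alternatives are
$$\sigma_\zeta=\frac12\begin{pmatrix}1&s\bar\zeta\\ s\zeta&1\end{pmatrix},\qquad|\zeta|=1.$$
The relative entropy of $\theta$ with respect to each alternative is $\log2-\frac12\log(1-s^2)$, which is unbounded as $s\to1$.

Let $\hat Z(\zeta)$ have first column $(1,s\zeta)^{\mathsf T}$ and second column zero, and let $\Gamma$ be the whole circle. The first column is $2\sigma_\zeta(1,0)^{\mathsf T}$, so $\|Z(\zeta)\|_{\sigma_\zeta}^2=2$ and $I\le\log2$. Measuring each qubit in the standard basis, and accepting only if the first basis vector is always found, gives error $2^{-n}$. Hence $I=\log2$ for every $s$.

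**4. Formal description of the general procedure.** The hypotheses are $H_i:\theta\in\omega_i$, $i=1,\dots,k$, where $k\geq2$ and the $\omega_i$ are disjoint nonempty compact sets of channels. Let $\Theta$ be their union. For $\theta\in\omega_i$ put
$$I(\theta)=I(\theta,\Theta\setminus\omega_i)\in(0,\infty]. \tag{4.1}$$
A correct decision has loss zero. The losses for wrong decisions lie between two positive constants. The risk $R(\theta)$ is the expected loss plus $c\,\mathcal E_\theta N$. We write $L=\log(1/c)$ and interpret $1/\infty$ as zero. Nonsingularity is not assumed.

A *trial* $t$ consists of a label $i$, a parallel test $T$ of some length $n_t$, and a number $\beta\in(0,1)$ which bounds the error of $T$ on $\Theta\setminus\omega_i$. One performance of the trial earns the score
$$X=\mathbf 1\{T\text{ accepts}\}\log(1/\beta)-\log2.$$
Then
$$\mathcal E_\varphi e^X\le1\qquad\text{for }\varphi\in\Theta\setminus\omega_i. \tag{4.2}$$
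The mean score per use, $g_t(\theta)=\mathcal E_\theta X/n_t$, is continuous in $\theta$.

Procedure Q depends on a finite menu of trials and a number $\epsilon>0$. It consists of independent rounds. As in the two-stage designs of [11], each round begins with a pilot sample.

*Perform every trial on the menu $\lceil\sqrt L\,\rceil$ times. Select the trial $t$ with the largest observed score per use, and call that score per use $\hat g$. Perform the selected trial*
$$m=\left\lceil\frac{L}{n_t\max(\hat g-2\epsilon,\epsilon)}\right\rceil \tag{4.3}$$
*more times. If these $m$ scores add up to at least $L$, stop and choose the hypothesis given by its label. Otherwise begin a new round.*

Nothing quantum is retained from one performance of a trial to the next.

**5. Asymptotic characteristics of procedure Q.** The main task is to find trials whose mean score per use approaches $I(\theta)$. Lemma 2 produces a polynomial which peaks at $V$ and is small on the alternatives. Lemmas 3 and 4 convert it into a parallel test. Lemma 5 evaluates the procedure. All polynomials are in the complex entries of their argument, without conjugates.

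Put $\ell(Z)=\operatorname{tr}(V^*Z)/d_A$. Then $\ell(V)=1$ and $|\ell(Z)|\le\|Z\|$. For every $b>0$ there is a $\gamma(b)>0$ such that, for isometries $W:A\to H$,
$$|\ell(W)|\ge e^{-\gamma(b)}\quad\Longrightarrow\quad W=e^{it}UV\ \text{ for some real $t$ and unitary $U$ with }\|U-1\|<b. \tag{5.1}$$
Indeed, the least squared Hilbert–Schmidt distance from $W$ to a point $e^{it}V$ is $2d_A(1-|\ell(W)|)$, and $U\mapsto UV$ is an open map from the unitary group of $H$ onto the isometries.

We use the following theorem of Poletsky [16]. *Let $K\subset\mathbb C^d$ be compact, and let $x$ satisfy $|F(x)|\le\max_K|F|$ for every polynomial $F$. Fix an open ball containing $K$. For every neighborhood $O$ of $K$ and every $\epsilon>0$, there is an analytic map $f$ from a neighborhood of the closed unit disc into that ball, with $f(0)=x$, which sends all of the unit circle except a set of measure less than $\epsilon$ into $O$.*

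LEMMA 2: *Let $\mathcal A$ be nonsingular and $0<r<I=I(\theta,\mathcal A)$. There is an $\alpha>0$ such that, for every large $n$, some homogeneous polynomial $G$ of degree $n$ satisfies $G(V)=1$ and*
$$|G(Z)|\le|\ell(Z)|^{\alpha n}\quad\text{for }\|Z\|\le1, \tag{5.2}$$
$$|G(Z)|\le e^{-nr/2}h(Z)^n\quad\text{for all }Z. \tag{5.3}$$

PROOF: Fix $r_1\in(r,I)$. Choose a positive integer $j$ and $b>0$ such that
$$\frac{j}{j+1}\,[I-2b-2\log(1+\Lambda b)]\ge r_1, \tag{5.4}$$
and put $\delta=\min(b,\gamma(b)/j)$.

Let $w(Z)=\min(\|Z\|,e^{-I/2}h(Z))$ and $K=\{Z:w(Z)\le1\}$. The set $K$ is compact. Every disc satisfies
$$\int\log w(Z(\zeta))\ge0. \tag{5.5}$$
To check this, let $\Gamma$ be the part of the circle where the second term of the minimum is the smaller. If $|\Gamma|>0$, the integral is $|\Gamma|[C(Z,\Gamma)-I]/2\geq0$. Otherwise it is $\int\log\|Z\|\ge0$.

Suppose $|F(e^\delta V)|\le\max_K|F|$ for every polynomial $F$. Poletsky's theorem then gives uniformly bounded maps $f$ with $f(0)=e^\delta V$, and with $w(f)<e^{\delta/2}$ outside an arbitrarily small part of the circle. One of the discs $e^{-\delta}f$ would violate (5.5).

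Hence some polynomial $F_0$ has $|F_0(e^\delta V)|>1\geq\max_K|F_0|$. Since $K$ is invariant under multiplication by $e^{it}$, every homogeneous part of a power of $F_0$ is bounded by one on $K$. The number of parts grows linearly with the power, while the value at $e^\delta V$ grows exponentially. So some homogeneous part $F$ exceeds one in modulus at $e^\delta V$. Its degree $d$ is positive, and
$$|F(Z)|\le w(Z)^d\quad\text{for all }Z,\qquad |F(V)|\ge e^{-\delta d}. \tag{5.6}$$

We next move the maximum to $V$. Put $F_1=F^j\ell^d$, of degree $d_1=(j+1)d$. Its maximum modulus on $\{\|Z\|\le1\}$ is attained at an isometry $W$, as one sees by applying the maximum principle to each singular value. By (5.6),
$$|\ell(W)|^d\ge|F_1(W)|\ge|F_1(V)|\ge e^{-\delta jd}.$$
Thus (5.1) gives $W=e^{it}UV$ with $\|U-1\|<b$. The polynomial $F_2(Z)=F_1(UZ)/F_1(UV)$ equals one at $V$ and is bounded by one on the unit ball.

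If $h(Z)\le1$, then (2.3) gives $|\ell(UZ)|\le1$ and $h(UZ)\le1+\Lambda b$. By (5.4) and (5.6),
$$|F_2(Z)|\le\big[e^{\delta-I/2}(1+\Lambda b)\big]^{jd}\le e^{-d_1r_1/2}.$$
Finally, choose $\alpha>0$ with $(1-\alpha)r_1>r$, and put $u=\lfloor(1-\alpha)n/d_1\rfloor$. For large $n$, the polynomial $G=F_2^u\ell^{\,n-ud_1}$ has the required properties. ∎

The next lemma is a standard consequence of Schur–Weyl duality. We shall use it once to construct an input state, as in covariant estimation [7], and once to dispense with the environment $E$, as in [5].

LEMMA 3: *Let $X$ and $Y$ be finite-dimensional Hilbert spaces. Let $M\geq0$ act on the symmetric subspace of $(X\otimes Y)^{\otimes n}$ and commute with $(U\otimes1)^{\otimes n}$ for every unitary $U$ on $X$. Then $M$ is the restriction of $1\otimes M'$, where $M'$ acts on $Y^{\otimes n}$, commutes with permutations, and satisfies $0\le M'\le\|M\|1$.*

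PROOF: Schur–Weyl duality gives $X^{\otimes n}=\bigoplus_\pi X_\pi\otimes[\pi]$, and similarly for $Y$. The $[\pi]$ are inequivalent real irreducible representations of the symmetric group, and the nonzero $X_\pi$ are inequivalent irreducible representations of the unitary group. The space $[\pi]\otimes[\pi']$ has one invariant direction if $\pi=\pi'$ and none otherwise. The symmetric subspace is therefore $\bigoplus_\pi X_\pi\otimes Y_\pi$. By Schur's lemma, $M=\bigoplus_\pi1\otimes M_\pi$. Take $M'=\bigoplus_\pi M_\pi\otimes1_{[\pi]}$, with $M_\pi=0$ when $X_\pi=0$. ∎

LEMMA 4: *Let $\mathcal A$ be any nonempty set of channels and $r<I(\theta,\mathcal A)$. For all large $n$ there are parallel tests of length $n$, with error at most $e^{-nr}$ on $\mathcal A$, whose probability of accepting $\theta$ tends to one.*

PROOF: We may suppose $r>0$. We may also suppose that $\mathcal A$ is nonsingular. In the general case, choose $\eta$ with $I(\theta,\mathcal A_\eta)+\log(1-\eta)>r$, and note that by (2.1) the error on $\mathcal A$ is at most $(1-\eta)^{-n}$ times the error on $\mathcal A_\eta$.

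Choose $\epsilon>0$ with $r+5\epsilon<I(\theta,\mathcal A)$. Take $G$ and $\alpha$ from Lemma 2, with $r+5\epsilon$ in place of $r$. Put
$$P=VV^*,\qquad b=\epsilon/(2\Lambda),\qquad D=(n+1)^{(\dim H)^2},\qquad S=\{Z:h(Z)\le1\}.$$
Let $\mathcal S$ be the symmetric subspace of $(H\otimes A')^{\otimes n}$. Its dimension is at most $D$.

Let $dU$ be the Haar probability on the unitary group of $H$. Every homogeneous polynomial $q$ of degree $n$ in the entries of $U$ satisfies
$$\max_U|q(U)|^2\le D\int|q(U)|^2\,dU. \tag{5.7}$$
Indeed, these functions form a translation-invariant space of dimension at most $D$. For an orthonormal basis $(q_i)$, the sum $\sum_i|q_i(U)|^2$ is consequently constant and equal to the dimension. Schwarz's inequality gives (5.7).

*The input.* Choose $v_0,v_1\in\mathcal S$ such that $G(PZ)=\langle v_0,z^{\otimes n}\rangle$ and $G(Z)=\langle v_1,z^{\otimes n}\rangle$, inner products being linear in the second variable. Average $v_0v_0^*+D^{-2}v_1v_1^*$ under conjugation by $(U\otimes1)^{\otimes n}$. By Lemma 3, the average is the restriction of $1\otimes\Omega$, where $\Omega\geq0$ is a nonzero operator on $A'^{\otimes n}$ which commutes with permutations. Our input is the unit vector
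$$\psi=\nu^{-1}(1\otimes\Omega^{1/2})\chi^{\otimes n},\qquad\nu^2=\operatorname{tr}\Omega.$$
The vectors $\psi_Z=(Z^{\otimes n}\otimes1)\psi=\nu^{-1}(1\otimes\Omega^{1/2})z^{\otimes n}$ lie in $\mathcal S$. By construction,
$$\langle\psi_Z,\psi_{Z'}\rangle=\nu^{-2}\int\Big[\overline{G(PUZ)}\,G(PUZ')+D^{-2}\,\overline{G(UZ)}\,G(UZ')\Big]dU. \tag{5.8}$$
Since $\|\psi_V\|=1$ and $G(PV)=1$, (5.7) and (5.8) give
$$\nu^2\ge\int|G(PUV)|^2dU\ge1/D. \tag{5.9}$$
If the device is represented by an isometry $W$, the experimenter receives $\psi_W$ with $E^{\otimes n}$ traced out.

*The measurement.* The set $S$ is compact. Choose $Z_1,\dots,Z_s\in S$ so that the $\psi_{Z_i}$ form a basis of largest volume for the span of $\{\psi_Z:Z\in S\}$. Then $s\le D$. By Cramer's rule, every $\psi_Z$ with $Z\in S$ has coefficients of modulus at most one in this basis.

Let $\mu$ be the distribution of $(1_B\otimes u)Z_i$, where $i$ is uniform and $u$ is an independent Haar unitary on $E$. It is supported in $S$. Put
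$$\sigma=\int\psi_Z\psi_Z^*\,d\mu(Z),\qquad\lambda=e^{-n(r+\epsilon)}.$$
Let $\Pi$ be the projection in $\mathcal S$ onto the eigenspaces of $\sigma$ with eigenvalue at most $\lambda$. Both $\sigma$ and $\Pi$ commute with every $u^{\otimes n}$. By Lemma 3, with $X=E$ and $Y=B\otimes A'$, the projection $\Pi$ is the restriction of a measurement operator which does not act on $E^{\otimes n}$. We thus have a parallel test which accepts the device $W$ with probability $\|\Pi\psi_W\|^2$.

Each alternative is represented by an isometry $W\in S$. For large $n$,
$$\|\Pi\psi_W\|^2\le s\sum_i\|\Pi\psi_{Z_i}\|^2=s^2\operatorname{tr}\Pi\sigma\le D^3\lambda\le e^{-nr}.$$
This is the required bound on the error.

*The probability of rejecting $\theta$.* This probability is $\|\xi\|^2$, where $\xi=(1-\Pi)\psi_V$. Put $y(Z)=\langle\psi_Z,\sigma^{-1}\xi\rangle$, the inverse being taken on the range of $1-\Pi$. Then
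$$\xi=\int y(Z)\psi_Z\,d\mu(Z),\qquad\int|y|^2d\mu=\langle\xi,\sigma^{-1}\xi\rangle\le1/\lambda. \tag{5.10}$$
For operators $M$ on $H$, define the homogeneous polynomial
$$q(M)=\nu^{-1}\int y(Z)G(MZ)\,d\mu(Z).$$
By (5.8),
$$\int\big[|q(PU)|^2+D^{-2}|q(U)|^2\big]dU=\|\xi\|^2\le1. \tag{5.11}$$
Hence (5.7) gives
$$|q(U)|\le D^{3/2}\quad\text{for every unitary }U. \tag{5.12}$$
Near the identity we have a much better bound. If $\|M-1\|\le2b$ and $Z\in S$, then $h(MZ)\le1+2\Lambda b\le e^\epsilon$. By (5.3), (5.9) and (5.10),
$$|q(M)|\le D^{1/2}\lambda^{-1/2}e^{-n(r+5\epsilon)/2}e^{n\epsilon}=D^{1/2}e^{-n\epsilon}. \tag{5.13}$$

We now transfer this bound from the identity to $P$. Let $\mathcal U_0$ be the compact group of unitaries $Y$ with $YV=V$. Let $\tau>0$ be the Haar probability in $\mathcal U_0$ of $\{\|Y-1\|<b\}$. It does not depend on $n$. For $Y\in\mathcal U_0$, the circle $P+e^{it}(Y-P)$ lies in $\mathcal U_0$ and has center $P$. If $Y$ is Haar distributed, so is each point of this circle. Apply the submean inequality on these circles and average over $Y$. For every unitary $U_0$ with $\|U_0-1\|<b$, (5.12) and (5.13) yield
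$$\log|q(PU_0)|\le\int_{\mathcal U_0}\log|q(YU_0)|\,dY\le\log D^{3/2}-\tau\epsilon n. \tag{5.14}$$

Let $O=\{U:|\ell(UV)|\ge e^{-\gamma(b)}\}$. Since $\ell(U^*V)=\overline{\ell(UV)}$, we may apply (5.1) to $U^*V$ for $U\in O$. It gives $U^*V=e^{it}U_0^*V$ with $\|U_0-1\|<b$, and so $PU=e^{-it}PU_0$. Thus
$$|q(PU)|\le D^{3/2}e^{-\tau\epsilon n}\quad\text{for }U\in O. \tag{5.15}$$
On the other hand, $\ell(PUV)=\ell(UV)$, so (5.2) gives
$$|G(PUV)|\le e^{-\alpha\gamma(b)n}\quad\text{for }U\notin O. \tag{5.16}$$

Finally, by (5.8),
$$\|\xi\|^2=\langle\psi_V,\xi\rangle=\nu^{-1}\int\overline{G(PUV)}\,q(PU)\,dU+\nu^{-1}D^{-2}\int\overline{G(UV)}\,q(U)\,dU.$$
Both factors involving $G$ are bounded by one. Split the first integral over $O$ and its complement, and use (5.9), (5.11), (5.15) and (5.16). We obtain
$$\|\xi\|^2\le D^2e^{-\tau\epsilon n}+D^{1/2}e^{-\alpha\gamma(b)n}+D^{-1/2}.$$
Since $D$ is a fixed positive power of $n+1$, this tends to zero. ∎

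LEMMA 5: *Fix a finite menu and $\epsilon>0$ such that $g(\theta)=\max_tg_t(\theta)\geq4\epsilon$ on $\Theta$. As $c\to0$, uniformly in $\theta$, procedure Q has error probability at most $[1+o(1)]c$ and*
$$\mathcal E_\theta N\le[1+o(1)]\,L/[g(\theta)-3\epsilon].$$

PROOF: The scores are bounded. By Chebyshev's inequality, with probability $1-o(1)$ every pilot estimate is within $\epsilon$ of its mean. On this event $\hat g-2\epsilon\ge g(\theta)-3\epsilon\ge\epsilon$, and the selected trial has $g_t(\theta)\ge\hat g-\epsilon$. Given the pilot sample, the next $m$ scores then have total mean at least $L+mn_t\epsilon$ and total variance $O(m)$. Since $m$ is at least a constant multiple of $L$, a round ends the procedure with probability $1-o(1)$.

The pilot sample takes $O(\sqrt L)$ uses. The second stage takes at most $L/[g(\theta)-3\epsilon]+O(1)$ uses on the above event, and at most $L/\epsilon+O(1)$ otherwise. By (4.2) and Markov's inequality, a round ends in a wrong decision with probability at most $e^{-L}=c$. All these estimates are uniform in $\theta$.

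The rounds are independent and identically distributed. The expected length and error probability of the procedure are therefore those of one round, divided by the probability that a round ends it. ∎

These lemmas give our first theorem.

THEOREM 1: *In the setting of Section 4, the menu and $\epsilon$ can be chosen as functions of $c$ so that procedure Q has $\sup_\theta R(\theta)=O(cL)$ and*
$$R(\theta)\le[1/I(\theta)+o(1)]\,cL\qquad\text{for every }\theta\in\Theta. \tag{5.17}$$

PROOF: Lemma 4, with $\beta=e^{-nr}$, shows that $\sup_tg_t(\theta)\ge I(\theta)>0$, the supremum being over all trials. The $g_t$ are continuous and $\Theta$ is a separable metric space. By Lindelöf's theorem, one sequence of trials has the same supremum at every $\theta$.

Let $g^{(j)}$ be the maximum of $g_t$ over the first $j$ trials. By compactness, $\min_\Theta g^{(j)}>0$ for large $j$. Use these $j$ trials as the menu, with $\epsilon=\min_\Theta g^{(j)}/(4j)$. Lemma 5 gives numbers $c_j\downarrow0$ such that, for $c\le c_j$ and all $\theta$, the error probability is at most $2c$ and
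$$\mathcal E_\theta N\le(1+4/j)L/g^{(j)}(\theta).$$
Use the $j$th menu when $c_{j+1}<c\le c_j$. ∎

**6. Asymptotic optimality of procedure Q.** We now allow every sequential procedure, with arbitrary quantum memory and feedback.

THEOREM 2: *In the setting of Section 4, every family of sequential procedures with $\sup_\theta R(\theta)=O(cL)$ satisfies*
$$R(\theta)\ge[1/I(\theta)-o(1)]\,cL\qquad\text{for every }\theta\in\Theta. \tag{6.1}$$

Thus a first-order improvement over Q at one state forces the maximum risk to exceed the order $cL$. If $\Theta$ is finite and the prior probabilities $w_\theta$ are positive, Theorems 1 and 2 show that the Bayes risk is $[\sum_\theta w_\theta/I(\theta)+o(1)]\,cL$.

The proof rests on an inequality which holds at every error level.

LEMMA 6: *Let $\mathcal A$ be any nonempty set of channels with $I(\theta,\mathcal A)<\infty$. Suppose a sequential procedure has $\mathcal E_\theta N<\infty$. Suppose it makes a specified decision with probability $p$ under $\theta$, and with probability at most $\beta\in(0,1)$ under every $\varphi\in\mathcal A$. Then*
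$$p\log(1/\beta)\le I(\theta,\mathcal A)\,\mathcal E_\theta N+\log2. \tag{6.2}$$

PROOF: We may suppose $p>0$. First let $\mathcal A$ be nonsingular, and fix $0<\epsilon<p$. Run the procedure $m$ times independently, allowing $n=\lceil m(\mathcal E_\theta N+\epsilon)\rceil$ uses in all. Accept if all runs finish within this allowance and at least $m(p-\epsilon)$ of them make the specified decision.

This is an adaptive test of length $n$. By the law of large numbers, it accepts $\theta$ with probability tending to one. Its error on $\mathcal A$ is at most $2^m\beta^{m(p-\epsilon)}$. Letting $m\to\infty$ in Lemma 1 gives
$$(p-\epsilon)\log(1/\beta)\le C(Z,\Gamma)(\mathcal E_\theta N+\epsilon)+\log2.$$
Take the infimum over $Z$ and $\Gamma$, and let $\epsilon\to0$.

For general $\mathcal A$, cut the procedure off after $u$ uses, making some other decision if it has not stopped. The probability $p_u$ of the specified decision under $\theta$ increases to $p$. The channel $(1-\eta)\varphi+\eta\Delta$ acts as $\varphi$ at each use independently with probability $1-\eta$. Under this channel, the specified decision therefore has probability at most $\beta+u\eta$. For small $\eta$, the first part gives
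$$p_u\log\frac1{\beta+u\eta}\le I(\theta,\mathcal A_\eta)\,\mathcal E_\theta N+\log2.$$
Let $\eta\to0$ and then $u\to\infty$. ∎

To prove Theorem 2, take $\theta\in\omega_i$. We may suppose $I(\theta)<\infty$. The condition on the risk makes $\mathcal E_\theta N$ finite and makes all error probabilities $O(cL)$, uniformly. Apply Lemma 6 to the decision $H_i$, with $p=1-O(cL)$ and with $\beta$ a constant multiple of $cL$. We obtain $I(\theta)\,\mathcal E_\theta N\ge[1-o(1)]L$, which proves (6.1). ∎

The same lemmas settle the problem of fixed length.

THEOREM 3: *Let $\theta$ be a channel and $\mathcal A$ any nonempty set of channels, all between the same finite-dimensional spaces. Put $I=I(\theta,\mathcal A)$, and consider tests of length $n$ with error at most $e^{-nr}$ on $\mathcal A$.*

(a) *If $r<I$, parallel tests can accept $\theta$ with probability tending to one.*

(b) *If $r>I$, every sequence of adaptive tests has $\limsup p_T(\theta)\le I/r<1$.*

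(c) *If $r>I$ and $\mathcal A$ is nonsingular, there is a $\delta>0$, independent of $n$, such that every test has $p_T(\theta)\le e^{-\delta n}$. This includes tests with no definite causal order.*

PROOF: Part (a) is Lemma 4. Part (b) is Lemma 6 with $N\le n$. For (c), choose $Z$ and $\Gamma$ with $C(Z,\Gamma)<r$ and apply Lemma 1. ∎

**7. Miscellaneous remarks.**

1. For a single alternative $\varphi$, the exponent in Theorem 3 is known to be the regularized channel relative entropy $\lim n^{-1}D(\theta^{\otimes n}\|\varphi^{\otimes n})$; see [9], [19]. When $J_\varphi$ is positive definite, (2.5) is therefore a formula for this limit without tensor powers. When $d_A=1$ and $\mathcal A$ is nonsingular, it is such a formula for the exponent of one state against a set of states, studied in [4], [15].

2. Suppose the length is fixed and both hypotheses are composite. Require the probability of rejecting $\omega_1$ to tend to zero uniformly on $\omega_1$. Then the best adaptive error exponent on $\omega_2$ is $\inf_{\theta\in\omega_1}I(\theta,\omega_2)$, and two parallel stages suffice. The upper bound is Theorem 3(b). For positive $r$ below the infimum, Lemma 4 and compactness give a finite menu of trials labeled 1 with $\min_{\omega_1}g>r$. Spend about $\sqrt n$ uses on a pilot sample and the rest on the apparently best trial. Accept if the second-stage score is at least $nr$. The estimates in Lemma 5 apply. One stage does not always suffice, even classically [3].

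3. Feedback can improve the exponent when the length is fixed and both errors must decrease exponentially [17]. This is consistent with our results. Procedure Q repeats a round which fails to confirm the true hypothesis, so the probability of that failure need only tend to zero.

4. Every trial gives a lower bound on $I(\theta)$, by Lemma 6. For nonsingular alternatives every disc gives an upper bound, and the two families of bounds meet. The infimum in (2.5) is nevertheless over an infinite-dimensional family, and we have not given an efficient way to compute it.

5. The lengths of the trials may grow as $c\to0$, and the proof gives no useful bound on them. We have not determined the second-order term of the risk, or its exact order when $I(\theta)=\infty$. We have also not proved Theorem 3(c) for singular sets of alternatives.
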